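\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\VV}{\mathcal{V}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newtheorem{defnt}{Definition}

\title{The Price of Guru Participation in Liquid Democracy:\\ Unused Votes versus Concentrated Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy, a vote travels along a chain of trust until it reaches someone who casts it, called a guru. Guru participation, introduced by Kotsialou and Riley, asks that a guru is never harmed by the participation of a voter she represents. Two further aims are to leave few votes unused and to keep voting weight spread out. In this paper, we determine the trade-off between these aims for majority elections with two alternatives and delegation rules that do not read the cast ballots. We measure concentration by the average weight of a delegator's guru. Suppose that shortest chains have at most $h$ steps, and that an expected fraction $\varepsilon$ of the delegated votes may go unused. For $\varepsilon$ below an absolute constant and at least $h/\varepsilon$ voters, we show that the best randomised rule satisfying guru participation exceeds the optimal concentration by an expected $\Theta(h/\varepsilon)$ in the worst case. To attain this bound, we propose a variant of breadth-first delegation, called \emph{priced delegation}. Additionally, no bound independent of the size of the electorate is possible if the rule is deterministic or has to use every vote.
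\end{abstract}

\section{Introduction}\label{sec:intro}

Liquid democracy lets a voter hand her vote to someone she trusts, who may hand it on in turn. A well documented side effect is that a few gurus collect much of the voting weight, as happened in the German Pirate Party \cite{Kling}. Asking each voter for several possible delegates gives the system room to spread this weight, and it also rescues votes whose first delegate abstains. However, Kotsialou and Riley \cite{KR} showed that a careless choice among these delegates can make a guru regret receiving a vote. They introduced \emph{guru participation} to exclude this, together with the breadth-first rule, which sends each vote to a nearest casting voter. They closed by suggesting that their rule could also counteract the concentration of weight.

This work asks how far any rule satisfying guru participation can go in that direction. Let $\kappa$ be the average weight of a delegator's guru, and let $\kappa^*$ be its least possible value on the same graph when all usable votes are used. We consider majority elections with two alternatives, and delegation rules that see who trusts whom but not which alternative a guru supports. If such a rule satisfies guru participation and uses every usable vote, then $\kappa-\kappa^*$ can be linear in the number $n$ of voters. This holds for breadth-first delegation and for every replacement of it, even a randomised one.

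Giving up a few votes changes the answer. Consider graphs in which a voter who can reach a casting voter can reach her in at most $h$ steps, and allow an expected fraction $\varepsilon$ of the usable delegated votes to go unused. For $0<\varepsilon\le10^{-5}$ and $n\ge h/\varepsilon$, we prove that the best worst-case guarantee compatible with guru participation is
\[
\E\,\kappa\;\le\;\kappa^*+\Theta(h/\varepsilon).
\]
The excess no longer depends on $n$. The rule that attains it sets aside a random sample of voters, together with their chains, and uses them to put a price on every casting voter. The other votes follow shortest chains, adjusted for these prices. Guru participation holds for the realised rule, and not only on average. The same rule brings the expected largest weight within a factor $1+\sigma$ of the optimum, up to an additive $O(h\log^2 n/(\sigma\varepsilon))$. Randomness is essential: in a large enough electorate, a deterministic rule can be forced to use at most two gurus when every delegator could have had her own.

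The rest of Section~\ref{sec:intro} covers earlier work and notation. Sections~\ref{sec:rules} and~\ref{sec:part} define concentration and relate guru participation to voting weights. Section~\ref{sec:priced} constructs the new rule, and Section~\ref{sec:versus} proves the lower and upper bounds. Section~\ref{sec:con} lists what remains open.

\subsection{Related work}

The closest work on guru participation is by Brill et al.\ \cite{Brill}. They extend the guarantee of \cite{KR} to all confluent sequence rules and, with suitable tie-breaking, to Borda branching. Here \emph{confluent} means that votes which meet continue together. In their experiments, the largest weight under breadth-first delegation is among the lowest. All of their rules use every usable vote. In comparison, we give worst-case bounds over all rules, including rules that leave votes unused. Colley, Grandi and Novaro \cite{Colley} examine guru participation for more expressive ballots. Utke and Schmidt-Kraepelin \cite{Utke} prove a version of it for a rule that divides votes fractionally, whereas our votes are indivisible.

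The closest work on concentration is by G\"olz et al.\ \cite{Golz}. They minimise the largest weight over confluent assignments that use as many votes as possible, and obtain a logarithmic approximation with matching hardness. They impose no participation property. Our lower bounds show that this property is an obstacle regardless of computing power. The benchmark in our upper bounds is the best of all assignments, confluent or not.

Our construction borrows several ideas. Sacrificing some participants to set prices for the others is familiar from auctions \cite{McAfee,GHW}. Learning prices from a sample \cite{DH}, and treating a newcomer as the optimum for the known agents plus herself would treat her \cite{KRTV}, come from online allocation. Our variance identity is a discrete form of the Skorohod isometry \cite{Privault}. The additional difficulty here is that the voters form the network, so one abstention can change the options of many others. Last, history-independent load balancing \cite{Aspnes,Bender} limits how many jobs move after a change, whereas guru participation limits where they may move.

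\subsection{Preliminaries}

Let $\VV$ be a set of $n$ registered voters. A \emph{delegation graph} $G$ partitions $\VV$ into casting voters, delegators and abstainers. Each delegator submits a ranked list of other voters and has an edge to each of them. Nobody else has outgoing edges. We write $G-j$ for the graph in which delegator $j$ abstains instead.

A \emph{chain} is a simple path from a delegator to a casting voter. A delegator is \emph{connected} if she has a chain, and $N$ denotes the number of connected delegators. The graph has \emph{depth at most $h$} if, whenever there is a chain from $k$ to $u$, there is one with at most $h$ edges. For a set $S$, we abbreviate $S\cup\{k\}$ and $S\setminus\{k\}$ to $S+k$ and $S-k$.

There are two alternatives, Yes and No, and every casting voter supports one of them. Under \emph{majority}, Yes wins if and only if it receives more votes than No. A voting rule satisfies \emph{participation} if adding a ballot for the winner never changes the winner.

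\section{Delegation rules and concentration}\label{sec:rules}

\begin{defnt}
A \emph{delegation rule} takes a delegation graph and, for each connected delegator, either assigns her a guru to whom she has a chain or leaves her vote \emph{unused}. A \emph{randomised rule} is a probability distribution over delegation rules.
\end{defnt}

A rule may use the names of the voters, and a chain may pass through a voter whose own vote is unused. As in \cite{Brill}, a rule does not see which alternative a casting voter supports. The general definition in \cite{KR} would permit this, although neither of the rules there uses it. A randomised rule is drawn independently of the graph.

\begin{defnt}
Let $w_u$ be the number of delegators assigned to casting voter $u$. For $N\ge1$, put
\[
U=N-\sum_u w_u,\qquad \kappa=\frac1N\sum_u w_u^2,\qquad w_{\max}=\max_u w_u .
\]
We call $\kappa$ the \emph{concentration}. The least values of $\kappa$ and $w_{\max}$ over all assignments with $U=0$ are denoted by $\kappa^*$ and $w^*$.
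\end{defnt}

Thus $U$ counts the unused votes. The concentration is the average, over connected delegators, of the weight of their guru, where an unused vote contributes zero.

\begin{example}
Let each of $N$ delegators rank a common casting voter first and a casting voter of her own second. The depth is one and $\kappa^*=1$. Both depth-first and breadth-first delegation give $\kappa=N$.
\end{example}

\section{Guru participation and voting weights}\label{sec:part}

\begin{defnt}[\cite{KR}]
A delegation rule satisfies \emph{guru participation} for a voting rule if the following holds for all graphs $G$ and all ballots of the casting voters: when $j$ is assigned guru $i$ in $G$, voter $i$ weakly prefers the outcome in $G$ to the outcome in $G-j$.
\end{defnt}

A randomised rule satisfies guru participation if, with probability one, the rule that is drawn does. Notice that the definition places no condition on a voter who has no guru. This is the freedom that unused votes buy.

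For the upper bound we use the sufficient condition identified in \cite{KR}. Call a rule \emph{steady} if, whenever $j$ has guru $i$ in $G$, every delegator who is not assigned to $i$ in $G$ has the same guru, or the same lack of one, in $G-j$.

\begin{observation}\label{ob:steady}
A steady rule satisfies guru participation for every voting rule on two alternatives that satisfies participation. Indeed, going from $G-j$ to $G$ only adds ballots for $i$'s alternative and deletes ballots against it. Neither step can turn that alternative from a winner into a loser.
\end{observation}

For the lower bounds we need a necessary condition that uses majority alone. Call a casting voter \emph{listed} if some delegator has an edge to her. For a set $Y$ of casting voters, let $\lead_Y(G)=\sum_{u\in Y}w_u-\sum_{u\notin Y}w_u$.

\begin{lemma}\label{lem:lead}
Consider a delegation rule satisfying guru participation for majority. Suppose that $G$ has $\ell$ listed and at least $N+\ell+1$ unlisted casting voters. If $Y$ is a set of listed casting voters containing the guru of $j$, then $\lead_Y(G-j)\le\lead_Y(G)$.
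\end{lemma}

\begin{proof}
Suppose not. Let $Y$ vote for an alternative $x$, and let the other listed casting voters vote against it. Without the unlisted casting voters, the margin of $x$ in $G$ has absolute value at most $N+\ell$. We can therefore divide the unlisted ones so that the margin becomes $0$ or $-1$. Take $x$ to be Yes in the first case and No in the second. Then $x$ loses in $G$. In $G-j$ its margin is larger by at least one, so it wins. Hence the guru of $j$ is harmed.
\end{proof}

\section{Introducing priced delegation}\label{sec:priced}

The rule has one parameter $p\in(0,1)$. It uses the lists of the voters but not their order. We first fix its tie-breaking and its random choices, then define the prices, and finally say which votes are left unused.

\paragraph{Lengths and samples.}
Put $\beta=1/(4n^2)$. Give every ordered pair $e$ of voters a length $\lambda_e\in(\beta,\beta+\beta/n)$, such that $1$ and the $\lambda_e$ are linearly independent over $\mathbb Q$. Let $\dist(k,x)$ be the least length of a chain from $k$ to $x$, or $\infty$ if there is none. The shortest chain is unique and has the fewest possible edges. Choose $\delta>0$ so small that distinct numbers of the form $a+\sum_e a_e\lambda_e$, with integer coefficients of absolute value at most $3n$, differ by more than $2n\delta$.

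Before seeing the graph, the rule makes the following independent choices:
\begin{itemize}
\item a \emph{noise} $\gamma_{k,x}$, uniform in $[0,\delta]$, for every ordered pair of voters;
\item two samples of $\VV$, each containing every voter independently with probability $p$.
\end{itemize}
With probability one, $1$, the lengths and the noises are linearly independent over $\mathbb Q$, and we assume this throughout. Given a graph, let $R$ and $R'$ be the connected delegators in the two samples, and put $c(k,x)=\dist(k,x)+\gamma_{k,x}$.

\paragraph{Balanced assignments.}
For a set $S$ of connected delegators, let $\mu_S$ be the assignment of all of $S$ to casting voters that minimises
\[
\cost(\mu)=\sum_x|\mu^{-1}(x)|^2+\sum_{k\in S}c(k,\mu(k)).
\]
It is unique by linear independence. The second sum is below $1$ whenever it is finite, so $\mu_S$ also minimises the first sum among assignments along chains. We call $|\mu^{-1}(x)|$ the \emph{load} of $x$. The next lemma is the usual augmenting path argument.

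\begin{lemma}\label{lem:exchange}
Let $l\in S$. There are distinct voters $v_0=l,v_1,\dots,v_r$ in $S$ such that
\[
\mu_{S-l}(v_s)=\mu_S(v_{s-1})\ne\mu_S(v_s)\qquad(1\le s\le r),
\]
and $\mu_{S-l}$ agrees with $\mu_S$ on all other voters. In particular, adding $l$ raises one load by one and leaves the others unchanged.
\end{lemma}

\begin{proof}
Write $\mu=\mu_S$ and $\nu=\mu_{S-l}$. Take a sequence with the displayed property that cannot be extended, and let $x=\mu(v_r)$. Obtain $\mu'$ from $\mu$ by deleting $l$ and placing $v_1,\dots,v_r$ as in $\nu$. Obtain $\nu'$ from $\nu$ by placing $v_0,\dots,v_r$ as in $\mu$. The only changes in loads are that $\mu'$ has one unit less than $\mu$ at $x$, and $\nu'$ has one unit more than $\nu$ there.

As the sequence cannot be extended, $\nu'^{-1}(x)\subseteq\mu^{-1}(x)$. Thus $|\nu^{-1}(x)|+1\le|\mu^{-1}(x)|$, and
\[
\cost(\mu')+\cost(\nu')-\cost(\mu)-\cost(\nu)=\bigl(2|\nu^{-1}(x)|+1\bigr)-\bigl(2|\mu^{-1}(x)|-1\bigr)\le0 .
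\]
Since $\nu'$ assigns $S$ and $\mu'$ assigns $S-l$, uniqueness gives $\mu'=\nu$.
\end{proof}

A \emph{move} of $\mu_S$ is a pair $(v,x)$ with $v\in S$, $x\ne\mu_S(v)$ and $c(v,x)<\infty$. We view it as an arc from $\mu_S(v)$ to $x$ with cost $c(v,x)-c(v,\mu_S(v))$. Carrying out a simple cycle of moves changes the assignment but no load. Therefore every non-empty closed walk of moves has positive cost. This implies that two voters cannot both displace each other, which is the key to our analysis.

\begin{lemma}\label{lem:oneway}
For distinct $k,l\in S$, we have $\mu_{S-l}(k)=\mu_S(k)$ or $\mu_{S-k}(l)=\mu_S(l)$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_S$. For $x$ of positive load, let $\pi_x$ be the minimum, over possibly empty walks of moves from any $z$ to $x$, of the cost of the walk minus $(2|\mu^{-1}(z)|-1)$. A simple path attains this minimum. Deleting $l$ and carrying out the path for $x=\mu(l)$ gives an assignment of $S-l$ with cost $\cost(\mu)-c(l,\mu(l))+\pi_{\mu(l)}$. By Lemma~\ref{lem:exchange}, $\mu_{S-l}$ arises in the same way from the walk that moves $v_r,\dots,v_1$. So this walk also attains $\pi_{\mu(l)}$.

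If the walk moves $k$, then its part from that move onwards is a non-empty walk from $\mu(k)$ to $\mu(l)$, with cost at most $\pi_{\mu(l)}-\pi_{\mu(k)}$. If deleting $k$ also moves $l$, there is likewise a walk back with cost at most $\pi_{\mu(k)}-\pi_{\mu(l)}$. Together they form a closed walk of cost at most zero, a contradiction.
\end{proof}

\paragraph{Prices.}
From now on, moves are those of $\mu_R$, and $M_x$ is the load of $x$ in $\mu_R$. The \emph{price} $y_x$ of a casting voter $x$ is the minimum, over possibly empty walks of moves from $x$ to any $z$, of the cost of the walk plus $2M_z+1$. The optimal walk is a simple path, and it is unique by linear independence. Its first move, if it has one, is the \emph{marginal move} of $x$. Optimal walks consist of marginal moves. There are at most $|R|$ marginal moves, because moves only leave voters of positive load.

For every connected delegator $k$, put $g_k=\mu_{R+k}(k)$. Call a pair \emph{essential} if it is a marginal move or has the form $(v,\mu_R(v))$ with $v\in R$.

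\begin{lemma}\label{lem:prices}
If $k\notin R$ is connected, then $g_k$ is the unique minimiser of $c(k,x)+y_x$. If $(v,x')$ is essential, then $x'$ is a minimiser of $c(v,x)+y_x$.
\end{lemma}

\begin{proof}
Placing $k$ at $x$ and carrying out the optimal walk from $x$ gives an assignment of $R+k$ with cost $\cost(\mu_R)+c(k,x)+y_x$. By Lemma~\ref{lem:exchange}, $\mu_{R+k}$ arises by placing $k$ at $g_k$ and carrying out some walk from $g_k$. Its cost is thus at least $\cost(\mu_R)+c(k,g_k)+y_{g_k}$, and its uniqueness gives the first claim. For the second, every move $(v,x)$ satisfies $y_{\mu_R(v)}\le c(v,x)-c(v,\mu_R(v))+y_x$, with equality if it is marginal.
\end{proof}

\paragraph{Reserved voters.}
Let $D$ be the set of delegators on the shortest chains of the essential pairs, so that $R\subseteq D$. Let $\bar y_x$ be $y_x$ with its noise terms deleted. It is an integer combination of $1$ and the lengths of edges whose tail is in $D$.

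A \emph{best chain} of $k$ is a chain from $k$ that minimises its length plus $\bar y$ at its end. Let $B(k)$ be the set of ends of her best chains. The finite numbers $c(k,x)+y_x$ and $\dist(k,x)+\bar y_x$ differ by at most $n\delta$. By the choice of $\delta$,
\begin{equation}\label{eq:B}
\text{every minimiser of } c(k,x)+y_x \text{ belongs to } B(k).
\end{equation}
As usual for shortest paths, if a best chain of $k$ passes through a delegator $j$, then its part from $j$ is a best chain of $j$. Replacing that part by any other best chain of $j$ gives another best chain of $k$. We show that best chains can branch only inside $D$.

\begin{lemma}\label{lem:branch}
Let $k$ be a connected delegator.
\begin{enumerate}[$(a)$]
\item If $k\in D$, then all delegators on her best chains are in $D$.
\item If $k\notin D$, then all her best chains start with the same edge.
\end{enumerate}
\end{lemma}

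\begin{proof}
The lengths of two best chains of $k$ differ by $\bar y_x-\bar y_{x'}$ for some $x,x'$. By linear independence, the two chains use exactly the same edges with tail outside $D$. This gives $(b)$. If $k\in D$, she lies on the chain of an essential pair, which is a best chain by Lemma~\ref{lem:prices} and \eqref{eq:B}. So one best chain of $k$ uses no edge with tail outside $D$, and hence none does.
\end{proof}

A delegator is \emph{reserved} if she is in $D$ or lies on a best chain of a member of $R'$. All delegators on the best chains of a reserved voter are reserved. By Lemma~\ref{lem:branch}, the best chains of an unreserved connected delegator $k$ coincide up to their last unreserved delegator. We call that voter the \emph{leader} $\rho(k)$ of $k$, and note that $B(k)=B(\rho(k))$. The voters who share a leader form a \emph{group}.

\begin{defnt}
\emph{Priced delegation} with parameter $p$ leaves the votes of reserved voters unused. It assigns every other connected delegator $k$ the guru $g_{\rho(k)}$.
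\end{defnt}

Since $g_{\rho(k)}\in B(k)$, each used vote can follow a shortest chain to its guru. Different groups may part at a reserved voter, so the rule is not confluent there. If all prices were equal, best chains would lead to a nearest casting voter, as in breadth-first delegation.

\section{Unused votes versus concentration}\label{sec:versus}

\subsection{What no rule can achieve}

When few votes are unused, a few randomly chosen voters are all likely to have gurus. Lemma~\ref{lem:lead} then stops the rule from rebalancing when they abstain. We approach one graph from three directions to turn this into a lower bound. The constants are not optimised.

\begin{theorem}\label{thm:lower}
Let $h\ge1$ and $t\ge500$ be integers, let $n\ge20th$, and let $0\le\varepsilon\le1/(108t)$. Suppose that a randomised rule satisfies guru participation for majority and has $\E\,U\le\varepsilon N$ on all graphs of depth at most $h$. Then there is an acyclic graph of depth at most $h$, with $N\le9th$ and $w^*\le 3th$, on which
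\[
\E\,\kappa\ge\kappa^*+\frac{th}{7000}\qquad\text{and}\qquad \E\,w_{\max}\ge w^*+\frac{th}{100}.
\]
\end{theorem}

\begin{proof}
Put $m=th$. Take casting voters $u_1,u_2,u_3$. Attach to each $u_i$ a family of $2t$ disjoint directed paths of $h$ delegators leading to $u_i$, which we call \emph{side $i$}. Add $3m$ \emph{flexible} delegators who list $u_1,u_2,u_3$, and $9m+4$ unlisted casting voters. Everyone else abstains. All graphs below come from this one by further abstentions on the paths. They have $N\le9m$, and Lemma~\ref{lem:lead} applies to them.

To \emph{cut} a side, repeat the following $t$ times. Choose uniformly one of its intact paths, and let a uniformly chosen voter among the $\lceil h/2\rceil$ nearest to $u_i$ on that path abstain. Each step chooses uniformly among at least $m/2$ connected delegators and reduces $N$ by at least $h/2$. We draw the cuts of the three sides independently of each other and of the rule. Let $G_0$ have all three sides cut, and let $G_i$ have the two sides other than $i$ cut. Write $N_i$ and $U_i$ for the values of $N$ and $U$ in $G_i$, and put $W_i=N_i-U_i$. Then $N_i-N_0\ge m/2$ for $i=1,2,3$.

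Cutting side $i$ takes $G_i$ to $G_0$ in $t$ steps. At each step, the probability that the chosen voter's vote is unused in the current graph is at most $9\varepsilon m/(m/2)=18\varepsilon$. So, with probability at least $1-54\varepsilon t\ge1/2$, each of the $3t$ chosen voters has a guru just before she abstains. On side $i$ this guru must be $u_i$. On this event, Lemma~\ref{lem:lead} gives
\[
\lead_{\{u_i\}}(G_0)\le\lead_{\{u_i\}}(G_i)=2a_i-\frac{W_i}{3},\qquad\text{where } a_i=w_{u_i}(G_i)-\frac{W_i}{3}.
\]
The three left-hand sides sum to $-W_0\ge-N_0$. Therefore
\[
\sum_{i=1}^3\Bigl(2|a_i|+\frac{U_i}{3}\Bigr)\ge\frac13\sum_{i=1}^3(N_i-N_0)\ge\frac m2 .
\]
Taking expectations, $2\sum_i\E|a_i|\ge m/4-9\varepsilon m$. Since $\varepsilon\le1/54000$, some $i$ has $\E|a_i|\ge m/25$. Fix a value of $G_i$ for which this holds with the expectation over the rule alone, and drop the index $i$.

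In this graph each side has between $m$ and $2m$ connected delegators. Hence $N\ge6m$, and the flexible voters can make the three weights differ by at most one. Thus $N\kappa^*\le N^2/3+1$ and $w^*=\lceil N/3\rceil\le3m$. For the rule,
\[
N\kappa\ge\frac{W^2}{3}+\frac32a^2\ge\frac{N^2}{3}-\frac23NU+\frac32a^2,
\qquad
w_{\max}\ge\frac{N-U}{3}+\frac{|a|}{2}.
\]
The first inequality yields
\[
N(\E\,\kappa-\kappa^*)\ge\frac32\cdot\frac{m^2}{625}-54\varepsilon m^2-1\ge0.0013\,m^2,
\]
and dividing by $N\le9m$ gives the first claim. The second yields $\E\,w_{\max}-w^*\ge m/50-3\varepsilon m-1\ge m/100$.
\end{proof}

Taking $\varepsilon=0$, $h=1$ and $t=\lfloor n/20\rfloor$ shows that a rule which uses every usable vote has excess $\Omega(n)$. The optimal assignment in the proof is confluent, so the bound also holds against the benchmark of \cite{Golz}. We next show that unused votes do not rescue a deterministic rule.

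\begin{theorem}\label{thm:det}
For every $N\ge 1$ and all sufficiently large $n$, each deterministic rule satisfying guru participation for majority uses at most two gurus on some graph of depth one with $N$ connected delegators and $\kappa^*=1$. On that graph, $\kappa\ge(N-U)^2/(2N)$.
\end{theorem}

\begin{proof}
Fix $3N+1$ casting voters and a ranked list of $N$ of them. For a set $S$ of at most $N$ other voters, let $G_S$ be the graph in which the members of $S$ submit this list and the remaining non-casting voters abstain. Colour $S$ by the vector of weights in $G_S$. By Ramsey's theorem, applied to each size in turn, there is a set $T$ of $N$ voters such that, for every $s$, all $s$-element subsets of $T$ have the same colour $w(s)$.

Suppose that some $w(s)$ has at least three positive entries, and take the least such $s$. Put $\Delta=w(s)-w(s-1)$. If $w_i(s)>0$, take an $s$-element set $S\subseteq T$ and a voter $j$ with guru $i$ in $G_S$. Lemma~\ref{lem:lead} with $Y=\{i\}\cup\{u:\Delta_u<0\}$ gives $\Delta_i\ge\sum_{u\ne i}|\Delta_u|$. So three entries of $\Delta$ are each at least $\frac12\sum_u|\Delta_u|$. This forces $\Delta=0$, contrary to the choice of $s$. Hence $G_T$ is the required graph.
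\end{proof}

\subsection{What priced delegation achieves}

We begin with participation. The prices rest entirely on reserved voters, so nobody who has a guru can alter them by abstaining.

\begin{theorem}\label{thm:steady}
With probability one, priced delegation is steady. It therefore satisfies guru participation for every voting rule on two alternatives that satisfies participation.
\end{theorem}

\begin{proof}
Fix the random choices, and let $j$ have guru $i$ in $G$. Then $j$ is unreserved. Every member of $R\cup R'$ has a chain whose delegators are all reserved, so $R$ and $R'$ are the same in $G-j$. The shortest chains of the essential pairs survive, while the other values $c(k,x)$ can only increase. Hence $\mu_R$ is unchanged, marginal moves keep their costs, and no move becomes cheaper. It follows that the optimal walks, $y$, $\bar y$ and $D$ are unchanged.

Consequently, a voter whose best chains all avoid $j$ keeps exactly the same best chains. This applies to $R'$, so the reserved set is unchanged. Delegators who were not connected do not become connected. Finally, let $k$ have a guru other than $i$ in $G$. Then $\rho(k)\ne\rho(j)$, so the best chains of $k$ and of $\rho(k)$ avoid $j$. Thus $k$ keeps her leader. By Lemma~\ref{lem:prices}, $g_{\rho(k)}$ is also unchanged, as its cost stays the same and no competing cost falls. The last claim is Observation~\ref{ob:steady}.
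\end{proof}

To bound the weights, we compare them with
\[
Z_u=|\{k:\ g_k=u\}|,
\]
the weight that $u$ would get if every connected delegator $k$ were assigned to her own $g_k$. Let $\FF$ denote the information given by $R$, $R'$ and the noises $\gamma_{v,x}$ with $v\in R$. It determines the prices and the groups.

\begin{lemma}\label{lem:groups}
\begin{enumerate}[$(a)$]
\item Given $\FF$, the groups choose their gurus independently, and $\E[w_u\mid\FF]\le\E[Z_u\mid\FF]$ for every $u$.
\item For every voter and every integer $s\ge1$, the probability that she belongs to a group of size at least $s$ is at most $(1-p)^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\notin R$, Lemma~\ref{lem:prices} and \eqref{eq:B} show that $g_k$ minimises $\gamma_{k,x}+y_x-\bar y_x$ over $x\in B(k)$. Given $\FF$, these choices are independent, and the distribution of $g_k$ depends on $k$ only through $B(k)$. For unreserved $k$, the variables $g_k$ and $g_{\rho(k)}$ therefore have the same conditional distribution. This proves $(a)$.

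For $(b)$, fix $R$ and the noises, which determine $D$ and the best chains. For connected $j\notin D$, let $T(j)$ be the set of voters whose best chains contain $j$. Then $j$ is unreserved exactly when $T(j)\cap R'=\emptyset$, and the group of a leader $j$ is $T(j)$. Given $k\notin D$, let $j$ be the first delegator outside $D$ on her best chains with $|T(j)|\ge s$. If $k$ is in a group of size at least $s$, then $j$ exists and is unreserved. Since $j$ was chosen without looking at $R'$, this has probability at most $(1-p)^s$.
\end{proof}

\begin{lemma}\label{lem:second}
We have $\E\sum_uZ_u^2\le N\kappa^*+2N/p$.
\end{lemma}

\begin{proof}
Fix the noises and a casting voter $u$. For a connected delegator $k$, let $\xi_k$ indicate $k\in R$, let $\eta_k=1-\xi_k/p$, and let $I_k$ indicate $g_k=u$. Note that $I_k$ does not depend on $\xi_k$. Since $\sum_k\xi_kI_k=M_u$,
\[
Z_u=\frac{M_u}{p}+X_u,\qquad\text{where } X_u=\sum_k\eta_kI_k .
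\]
For a function $F$ of $\xi$, let $\partial_kF$ be its value at $\xi_k=1$ minus its value at $\xi_k=0$. Averaging over $\xi_k$ gives
\begin{equation}\label{eq:parts}
\E[\eta_kF]=-(1-p)\,\E[\partial_kF].
\end{equation}
For $k\ne l$, two applications of \eqref{eq:parts} give
\[
\E[\eta_k\eta_lI_kI_l]=(1-p)^2\,\E[\partial_lI_k\cdot\partial_kI_l].
\]
By Lemma~\ref{lem:oneway} with $S=R\cup\{k,l\}$, the product on the right is always zero. Only the diagonal terms of $X_u^2$ remain, and $\E\,\eta_k^2=(1-p)/p$. Hence $\E X_u^2\le\E Z_u/p$.

Lemma~\ref{lem:exchange} gives $\partial_kM_u\ge0$, so \eqref{eq:parts} also yields
\[
\E[M_uX_u]=-(1-p)\sum_k\E[I_k\,\partial_kM_u]\le0 .
\]
Summing over $u$ and using $\sum_uZ_u=N$, we obtain
\[
\E\sum_uZ_u^2\le\frac1{p^2}\,\E\sum_uM_u^2+\frac Np .
\]
Now restrict an assignment attaining $\kappa^*$ to $R$. Its loads are binomial, and the expected sum of their squares is at most $p^2N\kappa^*+pN$. Since $\mu_R$ minimises the sum of squared loads, the same bound holds for $\E\sum_uM_u^2$.
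\end{proof}

\begin{theorem}\label{thm:upper}
On every graph of depth at most $h$, priced delegation with parameter $p$ satisfies
\[
\E\,U\le3phN\qquad\text{and}\qquad\E\,\kappa\le\kappa^*+\frac3p .
\]
\end{theorem}

\begin{proof}
There are at most $2|R|$ essential pairs, so $|D|\le2h|R|$. By Lemma~\ref{lem:branch}, each member of $R'$ reserves at most $h$ voters outside $D$. This gives the first bound.

By Lemma~\ref{lem:groups}$(a)$, $\sum_u\Var(w_u\mid\FF)$ is at most the sum of the squared group sizes. That sum equals the sum, over unreserved connected delegators, of the size of their group. By Lemma~\ref{lem:groups}$(b)$, its expectation is at most $N\sum_{s\ge1}(1-p)^s\le N/p$. Jensen's inequality and Lemma~\ref{lem:second} now give
\[
\E\sum_uw_u^2\le\E\sum_u\E[Z_u\mid\FF]^2+\frac Np\le\E\sum_uZ_u^2+\frac Np\le N\kappa^*+\frac{3N}{p}.\qedhere
\]
\end{proof}

The two sides now meet.

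\begin{corollary}\label{cor:main}
Let $h\ge1$, $0<\varepsilon\le10^{-5}$ and $n\ge h/\varepsilon$. Consider the randomised rules that satisfy guru participation for majority and have $\E\,U\le\varepsilon N$ on all graphs of depth at most $h$. Taking the infimum over these rules and the maximum over these graphs,
\[
\frac{h}{10^6\,\varepsilon}\;\le\;\inf\;\max\;(\E\,\kappa-\kappa^*)\;\le\;\frac{9h}{\varepsilon}.
\]
The upper bound holds for all $n$ and all $\varepsilon\in(0,1]$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:lower} with $t=\lfloor1/(108\varepsilon)\rfloor\ge1/(109\varepsilon)$, and Theorems~\ref{thm:steady} and~\ref{thm:upper} with $p=\varepsilon/(3h)$.
\end{proof}

\subsection{The heaviest guru}

The same rule also controls the largest weight. We use two published facts. First, an assignment that minimises the sum of squared loads also minimises the largest load \cite{HLLT}. Second, if a bipartite graph has a matching of size $s+1$, then any minimum-cost matching of size $s$ can be turned into one of size $s+1$ by an augmenting path, which keeps all matched vertices matched \cite[Section~17.2]{Schrijver}.

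\begin{lemma}\label{lem:order}
Fix the noises and a casting voter $u$. The connected delegators can be ordered, depending on $R$, so that:
\begin{enumerate}[$(a)$]
\item their indicators of membership in $R$, read in this order, are independent with mean $p$;
\item every $k$ with $g_k=u$ is followed by at most $M_u$ members of $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $u$ is the only casting voter, any fixed order works. Otherwise, replace infinite distances by an integer so large that no $\mu_S$ changes. For a set $T$ of connected delegators, let $\psi(T)$ be the least cost of assigning $T$ to casting voters other than $u$, minus $\sum_{k\in T}c(k,u)$.

Within any set $S$, the minimiser of $\psi$ of each size is unique by linear independence. These minimisers are nested. To see this, give each $x\ne u$ slots with costs $1,3,5,\dots$, charge $k$ an additional $c(k,x)-c(k,u)$ for a slot of $x$, and apply the second fact above. Hence the minimisers are found greedily, by repeatedly adding the member of $S$ that makes $\psi$ smallest. The set that $\mu_S$ keeps away from $u$ is one of them, because the least cost of keeping exactly $T$ away is
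\[
\psi(T)+\sum_{k\in S}c(k,u)+(|S|-|T|)^2 .
\]

We build the order one voter at a time. Let $T$ consist of the members of $R$ placed so far, and place next the unplaced connected delegator $k$ that minimises $\psi(T+k)$. Each choice depends only on indicators already read, which gives $(a)$. For any $k$, the greedy procedure on $R+k$ first takes the members of $R$ that precede $k$, and then takes $k$. So if $g_k=u$, then $\mu_{R+k}$ assigns $k$ and all later members of $R$ to $u$. By Lemma~\ref{lem:exchange}, its load at $u$ is at most $M_u+1$. This gives $(b)$.
\end{proof}

\begin{theorem}\label{thm:max}
For every graph and every $\sigma\in(0,1]$, priced delegation with parameter $p$ satisfies
\[
\E\,w_{\max}\le(1+\sigma)\,w^*+O\Bigl(\frac{\log^2n}{\sigma p}\Bigr).
\]
\end{theorem}

\begin{proof}
It suffices to prove this for $\sigma\le1/2$ with the factor $1+O(\sigma)$, and then rescale $\sigma$. By Bernstein's inequality, a sum $A$ of independent variables in $[0,b]$ satisfies
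\begin{equation}\label{eq:bern}
|A-\E A|\le\sigma\,\E A+O(b\log n/\sigma)
\end{equation}
with probability at least $1-n^{-4}$.

Restrict an assignment attaining $w^*$ to $R$. By \eqref{eq:bern} and the first fact above, with probability at least $1-n^{-3}$ every $M_u$ is at most a number $q=(1+\sigma)pw^*+O(\log n/\sigma)$. Again by \eqref{eq:bern}, there is an integer
\[
s=(1+O(\sigma))\,w^*+O\bigl(\log n/(\sigma p)\bigr)
\]
such that $s$ independent trials with success probability $p$ have at most $q$ successes with probability at most $n^{-4}$. If $Z_u>s$, then the last $s$ voters in the order of Lemma~\ref{lem:order} include at most $M_u$ members of $R$. Hence $\Pr[\max_uZ_u>s]\le2n^{-3}$. By Lemma~\ref{lem:groups}$(a)$,
\[
\E\max_u\E[w_u\mid\FF]\le\E\max_uZ_u\le s+1 .
\]

By Lemma~\ref{lem:groups}$(b)$, with probability at least $1-n^{-3}$ all groups have size at most $b=\lceil4\ln n/p\rceil$. Given such an $\FF$, each $w_u$ is a sum of independent variables in $[0,b]$. Thus, outside an event of probability at most $2n^{-3}$, \eqref{eq:bern} gives
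\[
w_{\max}\le(1+\sigma)\max_u\E[w_u\mid\FF]+O\bigl(\log^2n/(\sigma p)\bigr).
\]
Since $w_{\max}\le n$ always, taking expectations completes the proof.
\end{proof}

With $p=\varepsilon/(3h)$, the additive term is $O(h\log^2n/(\sigma\varepsilon))$. For fixed $\sigma\le1/600$, and in the range of Corollary~\ref{cor:main}, Theorem~\ref{thm:lower} shows that an additive $\Omega(h/\varepsilon)$ is necessary. So this bound is tight up to the factor $\log^2n$.

\section{Conclusion and future work}\label{sec:con}

We have determined, up to constant factors, how much concentration guru participation forces in majority elections with two alternatives. If the rule does not read the cast ballots and may leave a small fraction $\varepsilon$ of the votes unused, the worst-case excess on graphs of depth at most $h$ is $\Theta(h/\varepsilon)$ in large electorates. Breadth-first delegation has an excess that grows linearly with the electorate. Removing the dependence on the size of the electorate requires both randomness and unused votes.

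Several questions remain. For the largest weight, we do not know whether the logarithmic factors are needed. Priced delegation ignores the order of each list and lets votes part at reserved voters, so it is natural to ask what respecting rankings, or full confluence, would cost. It also reserves voters with many followers more often than others, and one could ask that every individual vote be used with probability at least $1-\varepsilon$. Last, our lower bounds do not cover rules that read the cast ballots or divide votes fractionally, and such rules might do better.

\end{document}
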